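# In regular parametric models, maximum likelihood prediction is conditionally identically distributed only when it is exchangeable

Claude

*Autonomous unpublished manuscript*

**Abstract:** One motive for replacing exchangeable sequences by conditionally identically distributed (c.i.d.) ones is to predict with a parametric density evaluated at the maximum likelihood estimator (MLE). We determine when this can be done, for models with smooth positive densities, local moment bounds, nonsingular information and an MLE which exists and is consistent. The plug-in sequence is c.i.d. if and only if it is exchangeable. This happens if and only if the model describes finitely many independent coins whose values are missing at random. For every other such model, no c.i.d. sequence of full support has predictives within Hellinger distance $o(1/n)$ of the plug-in density, uniformly over samples near the model. The same obstruction holds for every fixed smooth penalization of the likelihood. A Bayesian predictive attains the rate $1/n$ locally, so this rate is sharp.

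**Keywords and phrases:** c.i.d. sequence, martingale posterior, missing at random, plug-in predictive.

## 1. Introduction

A posterior distribution can be constructed without a prior. One simulates the unseen observations from a sequence of predictive distributions and computes the parameter from the completed sample; see [7]. Given a parametric model $f(x;\theta)$, the most direct scheme is to fit the model by maximum likelihood, draw the next observation from the fitted density, refit, and continue.

Bissiri and Walker [4] put forward the wish to predict with the fitted density as a reason for abandoning exchangeability. They retain one coherence requirement, that the sequence be conditionally identically distributed (c.i.d.) in the sense of [3]. Their posterior sequences start at the fitted density and then move away from it, for instance through copula updates. This leaves a basic question open. For which models is maximum likelihood prediction itself c.i.d.? And when it is not, can some c.i.d. sequence follow it more closely than a Bayesian predictive does?

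We answer both questions for regular models on general sample spaces, with a consistent estimator; the conditions are in Section 2. The plug-in sequence is c.i.d. exactly when, after reparametrization,

$$
f(x;\theta)=h(x)\prod_{a=1}^d\vartheta_a^{1_{A_a}(x)}(1-\vartheta_a)^{1_{B_a}(x)},\qquad A_a\cap B_a=\emptyset. \tag{1}
$$

In that case the sequence is exchangeable and the posterior is a product of beta distributions. For all other regular models, c.i.d. sequences of full support cannot improve on the worst-case rate $1/n$ at which Bayesian predictives approach the fitted density. So, as a means of predicting with the MLE, the c.i.d. relaxation admits no new model and no better rate.

Earlier work treats particular cases and weaker properties. Plug-in schemes with gradient updates make the parameter a martingale [8, 13]. Battiston and Cappello [2] note that the normal plug-in sequence is not c.i.d., and give upper bounds on the departure from the c.i.d. property for gradient schemes. West [19] proved that kernel density estimators have the property only in a degenerate case. In the positive direction, the agreement of Bayesian and plug-in prediction for multinomial models and discrete Bayesian networks is classical [16, 17]. Exchangeability has been used as the hypothesis of characterization theorems for two-colour urns [12] and for sequential normalized maximum likelihood [1]. Here it is a conclusion.

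The closest asymptotic result is due to Komaki [15], who showed that a Bayesian predictive leaves the model at order $1/n$ in the direction of the mixture mean curvature. That curvature does not decide our question, since it vanishes for every linear model and for the Cauchy family. We therefore also test the predictive on samples from slightly misspecified distributions, a device used for plug-in codes in [11].

The proof has the following outline. The c.i.d. property imposes two identities on each eigenspace of the observed information. These identities make each eigenspace tangent to a submodel in which observed and expected information are proportional. On such submodels the third derivatives of the maximized log likelihood have a symmetry which can be integrated explicitly. The symmetry then passes to the whole model and gives (1).

Section 2 contains the definitions and Section 3 the results. Examples are given in Section 4, and Section 5 proves the main approximation theorem.

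## 2. Preliminaries

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $\nu$. For a random sequence $X_{1:\infty}$ in $\mathcal X$, write $q_n=\mathrm P(X_{n+1}\in\cdot\mid X_{1:n})$ and $\mu_n=n^{-1}\sum_{i\le n}\delta_{X_i}$. We write $Q\varphi$ for $\int\varphi\,dQ$. The sequence is c.i.d. if and only if $(q_n\varphi)_{n\ge0}$ is a martingale for every bounded measurable $\varphi$; see [3]. Exchangeable sequences are c.i.d. We say that a sequence has *full support* if, for each $n$, the law of $X_{1:n}$ dominates $\nu^n$.

Let $\Theta\subset\mathbb R^d$ be open and connected, let $P_\theta$ have $\nu$-density $f(\cdot;\theta)$, and put $\ell_x(\theta)=\log f(x;\theta)$.

**Definition 2.1.** The model is *regular* if:

1. For every $x$, the function $f(x;\cdot)$ is positive and infinitely differentiable.
2. Each $\theta$ is the centre of a closed ball $\mathbb B\subset\Theta$ such that
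$$
\int\sup_{\mathbb B}|\partial^\alpha\ell_x|^r\,\sup_{\mathbb B}f(x;\cdot)\,\nu(dx)<\infty\qquad\text{for all }|\alpha|\ge1,\ r\ge0 .
$$
3. The Fisher information $I(\theta)$ is positive definite for every $\theta$.

Condition 2 justifies all differentiations under the integral sign below.

We discard once and for all the null set of points $x$ for which $\ell_x$ lies outside the support of the law of $\ell_X$, $X\sim P_\theta$, in the Polish space $C^\infty(\Theta)$. This support does not depend on $\theta$. A closed condition on $\ell_x$ which holds almost everywhere then holds everywhere. We call this the *support convention*. Regularity and the support convention both pass to submodels indexed by submanifolds of $\Theta$.

A function $\psi$ on $\mathcal X$ is *moderate at $\theta$* if $\int|\psi|^r\sup_{\mathbb B}f\,d\nu<\infty$ for some ball $\mathbb B$ around $\theta$ and all $r\ge0$. A *neighbourhood of $P_\theta$* is a set of probability measures
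$$
\mathcal W=\{Q:|Q\psi-P_\theta\psi|<\epsilon\},
$$
where $\psi$ is a finite vector of moderate functions and the norm is the maximum norm.

**Definition 2.2.** Let $\kappa$ be a smooth function on $\Theta$. A *consistent likelihood estimator with penalty $\kappa$* is a sequence of measurable maps $\hat\theta_n:\mathcal X^n\to\Theta$, $n\ge0$, such that:

1. $\hat\theta_n(x_{1:n})$ is a critical point of $\kappa+\sum_{i\le n}\ell_{x_i}$.
2. For each $\theta$ and each ball $\mathbb B$ around it, there is a neighbourhood $\mathcal W$ of $P_\theta$ such that, for all large $n$, $\mu_n\in\mathcal W$ implies $\hat\theta_n\in\mathbb B$.

Its *plug-in sequence* is the random sequence with predictives $q_n=P_{\hat\theta_n}$.

The main case is $\kappa=\sum_{i\le m}\ell_{x_i^\circ}$, where $x^\circ_{1:m}$ are the observed data. Then $X_{1:\infty}$ are the future observations, and $\hat\theta_n$ is the MLE, or a consistent root of the likelihood equation, for the combined sample. Taking $\kappa$ to be a log prior gives the posterior mode.

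Condition 2 is automatic when the critical point is unique, as the proof of Lemma 5.1 shows. This covers the strictly concave log likelihoods of [4]. It also holds for a global maximizer when $\mathcal X$ is finite, $\theta\mapsto P_\theta$ is a homeomorphism onto its image and $\kappa$ is bounded above. Indeed, in that case $\mathrm{KL}(\mu_n,P_{\hat\theta_n})\le \mathrm{KL}(\mu_n,P_\theta)+O(1/n)$.

**Definition 2.3.** A regular model is a *coin model* if (1) holds for all $x$ and $\theta$, for some measurable $h>0$, some measurable sets $A_a,B_a$ and some smooth map $\vartheta:\Theta\to(0,1)^d$.

Nonsingularity of $I$ makes $\vartheta$ a local diffeomorphism and each $A_a\cup B_a$ non-null. Since scores have mean zero,

$$
\vartheta_a(\theta)=P_\theta(A_a)/P_\theta(A_a\cup B_a). \tag{2}
$$

The integral of (1) is a polynomial in $\vartheta$ which equals one on an open set. Hence (1) is a probability density for every $\vartheta\in[0,1]^d$.

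To explain the name, toss $d$ independent coins with success probabilities $\vartheta_a$. Then draw $X$ from the density (1) at the resulting vertex of $[0,1]^d$. Since (1) is affine in each coordinate, $X$ has density (1). The observation shows that coin $a$ is a head if $X\in A_a$ and a tail if $X\in B_a$; otherwise that coin is missing. The conditional density of $X$ at $x$ equals $h(x)$ for every compatible outcome of the coins. Thus the coins are missing at random; see [10].

## 3. Main results

**Theorem 3.1.** *Let the model be regular, and let $\hat\theta_n$ be a consistent likelihood estimator with $\kappa=\sum_{i\le m}\ell_{x_i^\circ}$. The following statements are equivalent:*

1. *The plug-in sequence is c.i.d.*
2. *The plug-in sequence is exchangeable.*
3. *The model is a coin model.*

*When they hold, $\vartheta(\hat\theta_n)$ converges almost surely. The limit has independent $\mathrm{Beta}(\alpha_a,\beta_a)$ coordinates, where $\alpha_a$ and $\beta_a$ count the observed data in $A_a$ and in $B_a$.*

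The implication from 1 to 3 follows from a stronger result, which concerns c.i.d. sequences of any construction. Let $H(Q,P)=\|\sqrt{dQ}-\sqrt{dP}\|_2$ be the Hellinger distance. For a random sequence with predictives $q_n$, put

$$
\rho_n(\mathcal W)=\operatorname{ess\,sup}\ H\big(q_n,P_{\hat\theta_n(X_{1:n})}\big)\,1\{\mu_n\in\mathcal W\}.
$$

**Theorem 3.2.** *Let the model be regular, and let $\hat\theta_n$ be a consistent likelihood estimator with any smooth penalty. Then:*

1. *For every $\theta$ there are a neighbourhood $\mathcal W$ of $P_\theta$ and an exchangeable sequence of full support such that $\rho_n(\mathcal W)=O(1/n)$.*
2. *If the model is not a coin model, there is a $\theta$ such that, for every neighbourhood $\mathcal W$ of $P_\theta$ and every c.i.d. sequence of full support,*
$$
\limsup_{n\to\infty}\,n\,\rho_n(\mathcal W)>0 .
$$

The proof is in Section 5. Part 1 is a standard Laplace approximation, included to show that the rate in part 2 is sharp. Since $\mathcal W$ can be arbitrarily small, the obstruction in part 2 occurs among samples which fit the model as well as we please.

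**Corollary 3.1.** *Under the assumptions of Theorem 3.2, if the plug-in sequence is c.i.d. then the model is a coin model. In particular, one observation has a sufficient statistic taking at most $3^d$ values.*

*Proof.* The plug-in sequence has full support and $\rho_n=0$, so part 2 of Theorem 3.2 applies. The statistic $(1_{A_a}-1_{B_a})_{a\le d}$ is sufficient in (1). □

*Proof of Theorem 3.1.* Statement 2 implies 1, and 1 implies 3 by Corollary 3.1. Assume 3. The likelihood equations are
$$
\{\alpha_a+n\mu_n(A_a)\}(1-\vartheta_a)=\{\beta_a+n\mu_n(B_a)\}\vartheta_a .
$$
If $\alpha_a=0$, they have no solution in $(0,1)^d$ after one further observation in $B_a$, contrary to Definition 2.2. Hence $\alpha_a>0$, and likewise $\beta_a>0$.

Give $\vartheta\in(0,1)^d$ the prior $\prod_a\mathrm{Beta}(\alpha_a,\beta_a)$ and sample independently from (1). The posterior has independent coordinates, and its mean solves the displayed equations. Since (1) is affine in each coordinate, the Bayesian predictive is $P_{\hat\theta_n}$. So the plug-in sequence has the law of this exchangeable sequence. The last assertion follows from (2) and the strong law of large numbers. □

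Theorem 3.2 concerns the rate of approximation and not the best constant. Corollary 3.1 restricts the model, but does not list the penalties which give a c.i.d. sequence in a coin model. Recursive estimators which do not solve a likelihood equation are outside the scope of these results.

## 4. Illustrations

### 4.1. Models without a c.i.d. plug-in sequence

The normal, gamma and Poisson families have no finite-valued sufficient statistic. By Corollary 3.1, no consistent likelihood estimator makes their plug-in sequences c.i.d., whatever the smooth penalty.

The normal scheme in Section 4.2 of [4] displays the gap of order $1/n$. Centre it at the sample mean, so that the predictive variances satisfy $\sigma_n^2=\sigma_{n-1}^2(1-n^{-2})$. If they are to approach the model variance 1, then $\sigma_n^2=1+1/n$. This is the Bayesian predictive under a flat prior.

A finite sample space is not enough. A coin model with $d=1$ lies on a line segment of distributions, which excludes the binomial model with two or more trials. Convexity is not enough either. The mixture family $\theta f_1+(1-\theta)f_2$ can be a coin model only if $f_1/f_2$ takes at most two values other than 1.

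The assumption of a common support matters. In the uniform model on $[0,\theta]$, simulated observations never change the MLE, so the plug-in sequence is i.i.d.

### 4.2. Coin models

The multinomial model on $\{1,\dots,d+1\}$ is a coin model, with $A_a=\{a\}$ and $B_a=\{a+1,\dots,d+1\}$. Its plug-in sequence is the Pólya urn of the Bayesian bootstrap [16].

Applying this representation to each conditional distribution shows that every discrete Bayesian network with unrestricted conditional probability tables is a coin model. This includes the decomposable graphical models. Conversely, a coin model has a rational MLE, and a discrete undirected graphical model has a rational MLE only if it is decomposable [9]. Hence, for observed data whose MLE exists, an undirected graphical model has a c.i.d. plug-in sequence exactly when it is decomposable.

The coins need not be revealed one after another. Consider five outcomes with probabilities
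$$
\vartheta_1\vartheta_2\vartheta_3,\quad \prod_{a=1}^3(1-\vartheta_a),\quad \vartheta_1(1-\vartheta_2),\quad \vartheta_2(1-\vartheta_3),\quad \vartheta_3(1-\vartheta_1).
$$
This is a coin model in which no coin is always seen. Such non-sequential patterns are familiar from the theory of coarsening at random [10].

## 5. Proof of Theorem 3.2

At a given $\theta$, let $\mathbb E$ denote expectation over $x\sim P_\theta$, and put
$$
s_x=\nabla\ell_x,\qquad \Lambda_x=-\nabla^2\ell_x,\qquad N_x=s_xs_x^\top-\Lambda_x=\frac{\nabla^2f(x;\theta)}{f(x;\theta)},\qquad T_{abc}=\mathbb E(s_as_bs_c).
$$
For a symmetric three-index array $K$ and a matrix $M$, let $K(M)$ be the vector with entries $\sum_{a,b}K_{abc}M_{ab}$.

Coordinates are *adapted at $\theta$* if $I(\theta)=\mathrm{Id}$ and the entries of $N$ are orthogonal to the scores in $L^2(P_\theta)$. A linear change of coordinates achieves the first property. A quadratic change then achieves the second, since it adds arbitrary combinations of scores to the entries of $N$. In adapted coordinates,

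$$
\mathbb E(\Lambda_{ab}s_c)=T_{abc},\qquad \partial_cI_{ab}=-T_{abc},\qquad \mathbb E\,\nabla^3\ell=2T. \tag{3}
$$

The first identity is the orthogonality. The others follow from it on differentiating $I=\mathbb E\,ss^\top$ and $I=\mathbb E\Lambda$.

Suppose a smooth function $g$ has a critical point at $\theta$, and write $J=-\nabla^2g(\theta)$ and $K=\nabla^3g(\theta)$. If $J$ is positive definite, the critical point $\hat\theta$ and the critical value $L$ vary smoothly when small multiples of finitely many $\ell_x$ are added to $g$. Let $\partial_x$ denote the derivative with respect to the coefficient of $\ell_x$, and write $L_x=\partial_xL$, and so on. Implicit differentiation gives

$$
\begin{gathered}
\partial_x\hat\theta=v_x:=J^{-1}s_x,\qquad \partial_x^2\hat\theta=J^{-1}\{K(v_xv_x^\top)-2\Lambda_xv_x\},\\
L_x=\ell_x(\hat\theta),\qquad L_{xy}=s_x^\top J^{-1}s_y .
\end{gathered}\tag{4}
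$$

For finite $F\subset\mathcal X$ and $u\in\mathbb R^F$, let $g_u=\sum_xu_x\ell_x$ and $u(S)=\sum_{x\in S\cap F}u_x$. A *critical pair* $(g,\theta)$ consists of a function $g=g_u$, with weights of any sign, and a critical point of it. The pair is *stable* if $J$ is positive definite.

The mean of an integrable random vector lies in the convex hull of its range. Applying this to $(s_x,\Lambda_x,s_xs_x^\top)$ gives a finite convex combination $e_\theta$ of the $\ell_x$ which is critical at $\theta$ with $J=I(\theta)$. The scores of the points used in $e_\theta$ span $\mathbb R^d$.

We call the model *balanced at $\theta$* if the following holds in adapted coordinates. For every critical pair $(g,\theta)$ and every eigenvalue $\lambda$ of $J$, with spectral projection $\Pi$,

$$
\operatorname{tr}(\Pi N_y)=0\ \text{ for all }y\in\mathcal X,\qquad K(\Pi)=2\lambda\,T(\Pi). \tag{5}
$$

### 5.1. From c.i.d. sequences to balance

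Put $g_n=n^{-1}(\kappa+\sum_{i\le n}\ell_{X_i})$.

**Lemma 5.1.** *For each $\theta$ there are a ball $\mathbb B$ centred at $\theta$, a moderate function $G\ge1$, constants $c,C>0$ and a neighbourhood $\mathcal W_0$ of $P_\theta$ with the following properties. On $\mathbb B$, the derivatives of $\ell_x$ of orders one to four have norm at most $G(x)$. If $n$ is large and $\mu_n\in\mathcal W_0$, those of $g_n$ have norm at most $C$, we have $-\nabla^2g_n\succeq c\,\mathrm{Id}$ on $\mathbb B$, and $\hat\theta_n$ lies in the concentric ball of half the radius.*

*Proof.* Obtain $G$ from Definition 2.1. Include $G$ and the derivatives of $\ell_x$ at $\theta$ of orders one to three among the functions defining $\mathcal W_0$. This bounds the derivatives of $g_n$ and keeps $-\nabla^2g_n(\theta)$ close to $I(\theta)$. Strong concavity follows on any sufficiently small ball $\mathbb B$. Shrinking $\mathcal W_0$ makes $\nabla g_n(\theta)$ so small that $g_n$ has a critical point in the half ball, and this is its only critical point in $\mathbb B$. After a further shrinking, Definition 2.2 identifies it with $\hat\theta_n$. □

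**Proposition 1.** If a c.i.d. sequence of full support satisfies $\rho_n(\mathcal W)=o(1/n)$ for a neighbourhood $\mathcal W$ of $P_\theta$, then the model is balanced at $\theta$.

*Proof.* We may assume that $\mathcal W\subset\mathcal W_0$, and that its defining vector $\psi$ contains the functions used in Lemma 5.1. Let $Q\in\mathcal W$ have a bounded density with respect to $P_\theta$, and suppose $\int s_x(\theta)\,Q(dx)=0$. Put $J_Q=\int\Lambda_x\,dQ$ and $K_Q=\int\nabla^3\ell_x\,dQ$, evaluated at $\theta$.

Fix a measurable $\varphi$ with $|\varphi|\le1$, and let $\bar\varphi(\eta)=P_\eta\varphi$. For a critical point $\eta$ with derivatives $J,K$, define
$$
\Delta(\eta,J,K)=\int\partial_x^2\{\bar\varphi(\hat\theta)\}\,P_\eta(dx).
$$
By (4), this is a continuous function of its arguments. We claim that $\Delta_0=\Delta(\theta,J_Q,K_Q)$ is zero. Suppose not. Changing the sign of $\varphi$ if necessary, we have $\Delta_0>0$.

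Let $\mathcal N_\delta=\{Q':|Q'\psi-Q\psi|<\delta\}$ and $\Psi=G+|\psi-Q\psi|$. If $\mu_k\in\mathcal N_\delta\subset\mathcal W$, then $\hat\theta_k$ and the derivatives $J,K$ of $g_k$ at $\hat\theta_k$ are within $O(\delta+1/k)$ of $\theta,J_Q,K_Q$. So we can fix $\delta<1$, with $\mathcal N_{2\delta}\subset\mathcal W$, such that the following hold when $k$ is large and $\mu_k\in\mathcal N_\delta$. The value of $\Delta$ for $g_k$ is at least $\Delta_0/2$, and each moment of $\Psi$ under $P_{\hat\theta_k}$ is bounded. The error terms below are uniform, almost surely, on the event $\mu_k\in\mathcal N_\delta$.

Call the step from $k$ to $k+1$ *large* if $\Psi(X_{k+1})>\sqrt k$. For probability measures $q,P$ and bounded $\phi$,
$$
|q\phi-P\phi|\le\sup|\phi|\,H(q,P)^2+2H(q,P)(P\phi^2)^{1/2}.
$$
Since $H(q_k,P_{\hat\theta_k})=o(1/k)$, a large step has conditional probability $o(k^{-2})$. Moreover,

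$$
\int_{\Psi\le\sqrt k}\phi\,dq_k=P_{\hat\theta_k}\phi+o(1/k)\qquad\text{uniformly over }|\phi|\le\Psi^2 . \tag{6}
$$

If $X_{k+1}=x$ and the step is not large, then $\mu_{k+1}\in\mathcal N_{2\delta}$. Hence $\hat\theta_{k+1}$ is the maximizer of $g_k+\ell_x/k$ on $\mathbb B$. For $0\le t\le1/k$, the functions $g_k+t\ell_x$ are uniformly strongly concave and have interior maximizers. The $j$th derivative of the maximizer in $t$ is $O(G(x)^j)$ for $j\le3$. Thus
$$
\bar\varphi(\hat\theta_{k+1})-\bar\varphi(\hat\theta_k)=\frac{\nabla\bar\varphi\cdot v_x}{k}+\frac{\partial_x^2\{\bar\varphi(\hat\theta)\}}{2k^2}+O\big(\Psi(x)^2k^{-5/2}\big).
$$
The first term has mean zero under $P_{\hat\theta_k}$. By (6),

$$
\mathrm E\{\bar\varphi(\hat\theta_{k+1})-\bar\varphi(\hat\theta_k)\mid X_{1:k}\}\ge\frac{\Delta_0}{4k^2}+o(k^{-2}). \tag{7}
$$

For large $n$ the event $\mu_n\in\mathcal N_{\delta/2}$ has positive $Q^n$-probability. By full support it has positive probability for our sequence. Condition on this event. Let $\sigma$ be the first $k\ge n$ with $\mu_k\notin\mathcal N_\delta$, or $2n$ if that is smaller.

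The probability of a large step between times $n$ and $\sigma$ is $o(1/n)$. In the absence of such a step $\mu_\sigma\in\mathcal W$, so $|q_\sigma\varphi-\bar\varphi(\hat\theta_\sigma)|=o(1/n)$. The same bound holds at time $n$. Optional stopping for the martingale $q_k\varphi$ therefore gives
$$
\mathrm E\{\bar\varphi(\hat\theta_\sigma)-\bar\varphi(\hat\theta_n)\}=o(1/n).
$$
Comparison with (7) shows that $\mathrm E(\sigma-n)=o(n)$. By (6), the sum of $\Psi(X_{k+1})$ over those steps $n\le k<\sigma$ which are not large has expectation $o(n)$.

On the other hand, the definition of $\sigma$ and the bound $\Psi\ge1$ force $\sum_{n\le k<\sigma}\Psi(X_{k+1})\ge n\delta/2$. With probability tending to one, none of these steps is large. This contradiction proves the claim.

Now use adapted coordinates. By (3) and (4),
$$
\Delta(\theta,J,K)=\int\varphi(y)\Big[\operatorname{tr}(J^{-2}N_y)+s_y^\top J^{-1}\{K(J^{-2})-2T(J^{-1})\}\Big]P_\theta(dy).
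$$
The function $\varphi$ is arbitrary, and the two terms in brackets are orthogonal. So $(J_Q,K_Q)$ satisfies

$$
\operatorname{tr}(J^{-2}N_y)=0,\qquad K(J^{-2})=2T(J^{-1}). \tag{8}
$$

The first equation holds for every $y$ by the support convention.

Finally, let $(g,\theta)$ be any critical pair, with derivatives $J,K$. Let $j(x)$ list the derivatives of $\ell_x$ at $\theta$ of orders one to three. The linear space $\{\mathbb E(wj):w\text{ bounded}\}$ contains every $j(x)$. Indeed, a linear functional vanishing on it annihilates $j(x)$ almost everywhere, and hence everywhere. Choose a bounded $w$ for which $\mathbb E(wj)$ lists the derivatives of $g$.

For large $z$, the probability measure $Q\propto(z+w)P_\theta$ satisfies our requirements. Its pair $(J_Q,K_Q)$ is proportional to $(J+z\,\mathrm{Id},K+2zT)$. Equations (8) are unaffected by scaling, so
$$
\sum_\lambda\frac{\operatorname{tr}(\Pi_\lambda N_y)}{(\lambda+z)^2}=0,\qquad \sum_\lambda\frac{K(\Pi_\lambda)-2\lambda T(\Pi_\lambda)}{(\lambda+z)^2}=0
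$$
for all large $z$. Uniqueness of partial fractions gives (5). □

### 5.2. A symmetry which forces a coin model

We next study the equations

$$
L_{xxy}=L_{xyy}. \tag{9}
$$

They lead to a product formula for the fitted probabilities. The formula is a special case of the Horn form of a rational MLE [6, 14], but we do not assume that the model is algebraic or that $\mathcal X$ is finite.

**Lemma 5.2.** *Let $F$ be finite and let $U\subset(0,\infty)^F$ be open and connected. Suppose a smooth function $L$ on $U$ satisfies $\sum_xu_xL_x=L$ and (9) for all $x,y\in F$. Then there are constants $b_x$ and $c_S$, for $\emptyset\ne S\subset F$, such that*

$$
L_x(u)=b_x+\sum_{S\ni x}c_S\log u(S). \tag{10}
$$

*Proof.* By (9), a partial derivative of $L$ depends only on its order $r$ and on the set $S$ of variables involved. Denote it by $L^{(r)}_S$. Fix $r\ge\max(|F|,2)$ and put
$$
M_S=\sum_{S'\supset S}(-1)^{|S'\setminus S|}L^{(r)}_{S'},\qquad\text{so that}\qquad L^{(r)}_S=\sum_{S'\supset S}M_{S'} .
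$$
We have $\partial_xL^{(r)}_{S'}=L^{(r+1)}_{S'\cup\{x\}}$. If $x\notin S$, the terms of $\partial_xM_S$ cancel in pairs. If $x\in S$, then $\partial_xM_S$ does not depend on $x$. Euler's relation $\sum_xu_x\partial_xM_S=(1-r)M_S$ now shows that $u(S)^{r-1}M_S$ is constant.

We can therefore choose $c_S$ so that $L-\sum_Sc_Su(S)\log u(S)$ has vanishing derivatives of order $r$. This difference is a polynomial. Its second derivatives satisfy Euler's relation of degree $-1$, so they vanish. This gives (10). □

**Lemma 5.3.** *Let $M$ be a $d$-dimensional submanifold of the open probability simplex in $\mathbb R^k$, and let $p^0\in M$. For $u$ near $p^0$ in $\mathbb R^k$, let $\Phi(u)$ be the maximizer of $\sum_ju_j\log p_j$ over $p\in M$ near $p^0$. Suppose that*

$$
\Phi_j(u)=e^{b_j}\prod_{S\ni j}u(S)^{c_S}. \tag{11}
$$

*Then a neighbourhood of $p^0$ in $M$ is a coin model.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $d\ge1$, so that some $c_S$ is nonzero. Formula (11) extends $\Phi$ to a positive real analytic map on $(0,\infty)^k$. Write $p=\Phi(u)$ and $r_S(u)=u(S)/p(S)$. Group the sets with $c_S\ne0$ into classes, two sets being in the same class when their functions $r_S$ are identical. Fix a class $\mathcal C$.

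Take $u$ near $p^0$ at which different classes have different values of $r_S$. By analyticity such points form a dense open set. Let $s$ be the $d\times k$ matrix of scores at $p$, normalized so that $s\operatorname{diag}(p)s^\top=\mathrm{Id}$. We have $sp=0$. Replacing $u$ by $u+zp$, for small $z$, leaves the maximizer unchanged and adds $z\,\mathrm{Id}$ to $J$. Computing the Jacobian of $\log\Phi$ from (11) and from (4) gives
$$
\sum_S\frac{c_S1_S1_S^\top}{p(S)(r_S+z)}=s^\top(J+z\,\mathrm{Id})^{-1}s .
$$
Both sides are rational in $z$. Taking the residue at the point $z=-r_S$, $S\in\mathcal C$, we find
$$
\Gamma(u):=\sum_{S\in\mathcal C}\frac{c_S1_S1_S^\top}{p(S)}=s^\top\Pi s
$$
for an orthogonal projection $\Pi$, possibly zero.

This has two consequences. First, $\sum_{S\in\mathcal C}c_S1_S=\Gamma p=0$, so some $R\in\mathcal C$ has $c_R<0$. Second, $\Gamma\operatorname{diag}(p)\Gamma=\Gamma$. By analyticity this last identity holds on the whole positive orthant, so $\Gamma(u)$ is positive semidefinite there. Evaluate its quadratic form on the vector of ones and divide by the common value of $r_S$. This yields
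$$
\sum_{S\in\mathcal C}c_S|S|^2/u(S)\ge0\qquad\text{for all }u\in(0,\infty)^k .
$$
Put $u_j=\epsilon$ on $R$ and $u_j=1$ elsewhere, multiply by $\epsilon$ and let $\epsilon\to0$. We get $\sum_{S\in\mathcal C,\,S\subset R}c_S|S|\ge0$. Since $c_R<0$, the class $\mathcal C$ contains a proper subset $A$ of $R$. Let $B=R\setminus A$.

Let $p\in M$ be near $p^0$. Every $u$ near $p$ which annihilates the scores at $p$ has $\Phi(u)=p$. Since $r_A=r_R$, it satisfies $u(A)/p(A)=u(B)/p(B)$. Hence $1_A/p(A)-1_B/p(B)$ is a linear combination of the scores at $p$.

Put $\vartheta=p(A)/p(R)$, with value $\vartheta^0$ at $p^0$. Each point of the open simplex can be written uniquely as
$$
p_j=p'_j\Big(\frac{\vartheta}{\vartheta^0}\Big)^{1_A(j)}\Big(\frac{1-\vartheta}{1-\vartheta^0}\Big)^{1_B(j)},
$$
where $p'$ is a probability vector with $p'(A)/p'(R)=\vartheta^0$. In the coordinates $(\vartheta,p')$, we have just shown that $\partial/\partial\vartheta$ is tangent to $M$. So near $p^0$, the manifold $M$ is the product of an interval and a manifold $M'$ of dimension $d-1$.

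The log likelihood separates in these coordinates and is maximized at $\vartheta=u(A)/u(R)$. The maximizer on $M'$ is therefore again of the form (11). The induction hypothesis applied to $M'$ completes the proof. □

**Proposition 2.** If a regular model satisfies (9) at every stable pair and for all $x,y$, then it is a coin model.

*Proof.* Fix $\theta_0$ and write $e_{\theta_0}=g_{u^0}$ with $u^0\in(0,\infty)^{F_0}$. For $u$ in the closure of a small open ball $U$ around $u^0$, the function $g_u$ is strongly concave on a fixed ball around $\theta_0$ and has an interior maximizer $\hat\theta(u)$. The map $\hat\theta$ is a submersion by (4), so $O=\hat\theta(U)$ is open. We first show that, up to additive constants, the $\ell_x$ have only finitely many restrictions to $O$.

For finite $F\supset F_0$, the map $\hat\theta$ extends smoothly to $U\times(-\epsilon,\epsilon)^{F\setminus F_0}$ for some $\epsilon>0$. On the part where all weights are positive, Lemma 5.2 gives

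$$
\ell_x(\hat\theta(u))=b_x+\sum_{S\ni x}c_S\log u(S),\qquad x\in F. \tag{12}
$$

Give the points of $F\setminus F_0$ a common weight $t$ and let $t\to0$. The left side has a finite limit, so the terms in $\log t$ cancel. Thus on $U$, the function $\ell_x\circ\hat\theta$ is a linear combination of $1$ and the functions $\log u(S)$ with $\emptyset\ne S\subset F_0$. Since $F$ is arbitrary, the restrictions of all the $\ell_x$ to $O$ span a space of dimension at most $D=2^{|F_0|}$.

Suppose $\sum_{x\in F}w_x\ell_x=0$ on $O$. The functions $1$ and $\log u(S)$, $\emptyset\ne S\subset F$, are linearly independent on every open set. So (12) gives $w(S)=0$ whenever $c_S\ne0$. The corresponding vectors $1_S$ therefore lie in a subspace of dimension at most $D$. Such a subspace contains at most $2^D$ vectors with entries in $\{0,1\}$.

If two points of $F$ belong to exactly the same sets $S$ with $c_S\ne0$, their log likelihoods differ by a constant on $O$, by (12) and continuity. Hence $F$ contains at most $2^{2^D}$ log likelihoods which are distinct on $O$ modulo constants. The bound does not depend on $F$, so it holds for $\mathcal X$.

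We obtain a measurable partition $\mathcal X_1,\dots,\mathcal X_k$ of $\mathcal X$. Each cell has positive measure, by the support convention. On $\mathcal X_j\times O$ we have $f(x;\theta)=h_0(x)p_j(\theta)$, where $p_j(\theta)=P_\theta(\mathcal X_j)$. The map $p$ is an immersion because $I$ is nonsingular. Choose one point from each cell and apply Lemma 5.2 near $u=p(\theta_0)$. This gives (11), and Lemma 5.3 gives (1) near $\theta_0$.

It remains to pass to all of $\Theta$. Fix one local representation, and extend its map $\vartheta$ to $\Theta$ by (2). Let $\Theta'$ be the interior of the set of $\theta$ at which (1) holds for all $x$. A point in the closure of $\Theta'$ in $\Theta$ has a connected neighbourhood with coin coordinates of its own. In those coordinates both sides of (1) are real analytic, and they agree on an open subset. So they agree on the whole neighbourhood. Thus $\Theta'$ is nonempty, open and closed, and $\Theta'=\Theta$. □

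### 5.3. From balance to symmetry

Define a one-form $\tau$ on $\Theta$, and an antisymmetric tensor $\omega$, by
$$
\tau_a=\mathbb E(s_a\,s^\top I^{-1}s),\qquad \omega_{ab}=\partial_b\tau_a-\partial_a\tau_b .
$$
The condition $\omega=0$ also governs the existence of the parallel priors of Takeuchi and Amari [18]. In a balanced model, $\omega$ turns out to be the only obstruction to (9).

**Lemma 5.4.** *In adapted coordinates, $\omega=2\,\mathbb E(\Lambda N-N\Lambda)$. If the model is balanced everywhere, then at every stable pair*

$$
L_{xxy}-L_{xyy}=v_x^\top\omega\,v_y . \tag{13}
$$

*Proof.* By (3),
$$
\partial_b\tau_a=\mathbb E(N_{ab}|s|^2)+\sum_{c,c'}T_{acc'}T_{bcc'}-2\,\mathbb E(ss^\top\Lambda)_{ab}.
$$
The first two terms are symmetric in $a,b$, and $ss^\top=\Lambda+N$. This proves the first assertion.

At a stable pair, (5) gives $\operatorname{tr}(J^{-1}\Lambda_x)=s_x^\top J^{-1}s_x=L_{xx}$ and $K(J^{-1})=2T(\mathrm{Id})=2\tau$. Hence
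$$
\partial_x\log\det J=\operatorname{tr}(J^{-1}\Lambda_x)-K(J^{-1})\cdot v_x=L_{xx}-2\tau\cdot v_x .
$$
By (3), $\partial_x\log\det I(\hat\theta)=-\tau\cdot v_x$. Therefore
$$
L_{xx}=\partial_x\log\det(I^{-1}J)+\tau(\hat\theta)\cdot\partial_x\hat\theta .
$$
This identity does not depend on coordinates, and it holds at all stable pairs. Apply $\partial_y$ to it, and subtract the same expression with $x$ and $y$ interchanged. The result is (13). □

Fix a nonempty open set $O\subset\Theta$. Among the critical pairs $(g,\theta)$ with $\theta\in O$, call *generic* those for which $I^{-1}J$ has the largest number of distinct eigenvalues. Critical pairs close to a generic pair are generic, with the same multiplicities.

The next proof adapts the classical construction of curvature surfaces and focal submanifolds of a Dupin hypersurface; see [5].

**Lemma 5.5.** *Let the model be regular and balanced everywhere. Let $(g,\theta)$ be generic and let $V$ be an eigenspace of $I^{-1}J$. Then there is a submanifold $Z$ through $\theta$, with tangent space $V$ there, on which the model restricts to a coin model.*

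*Proof.* Let $r=\dim V$. Subtracting a multiple of $e_\theta$ from $g$, we may assume that the eigenvalue is zero. Take a finite set $F$ containing the points used in $g$ and in $e_\theta$, and write $g=g_{u^0}$. Near $(u^0,\theta)$, the set
$$
\mathcal M=\{(u,\eta)\in\mathbb R^F\times O:\nabla g_u(\eta)=0\}
$$
is a manifold. Its tangent vectors are the solutions of $\sum_x\dot u_xs_x=J\dot\eta$. By genericity, our eigenvalue continues to a smooth function $\lambda$ on $\mathcal M$, with constant multiplicity $r$.

At a point where $\lambda=0$, use adapted coordinates and let $\Pi$ be the projection onto $\ker J$. First-order perturbation of the eigenvalue, followed by (5), gives

$$
r\dot\lambda=\sum_x\dot u_x\operatorname{tr}(\Pi\Lambda_x)-K(\Pi)\cdot\dot\eta=\sum_x\dot u_x|\Pi s_x|^2 . \tag{14}
$$

Adding a multiple of $e_\theta$ shifts $\lambda$ at $(u^0,\theta)$. Hence $\mathcal M_0=\{\lambda=0\}$ is a smooth hypersurface of $\mathcal M$ near that point.

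Consider the projection $\mathcal M_0\to\mathbb R^F$. By (14), its differential has kernel $\{0\}\times\ker J$, so it has constant rank. The image of the differential is the annihilator of the restriction to $F$ of the function space
$$
\mathcal E=\operatorname{span}\big\{x\mapsto v\cdot s_x\ (v\in\ker J),\ \ x\mapsto|\Pi s_x|^2\big\}.
$$
By the constant rank theorem, the fibre over $u^0$ is locally a connected $r$-dimensional manifold $Z$, with tangent spaces $\ker J$. The same theorem shows that the image of the differential is constant along $Z$. So the restriction of $\mathcal E$ to $F$ is constant along $Z$.

Locally, $Z$ is the set of critical points of $g$ at which the continued eigenvalue vanishes. This description does not involve $F$. We can thus repeat the argument at each point of $Z$ with any sufficiently large finite set. The restriction of $\mathcal E$ to each finite set is then locally constant on $Z$, and hence constant. As $\mathcal E$ is finite dimensional, it is itself constant along $Z$.

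Now consider the submodel indexed by $Z$, shrunk to a single chart. For the rest of the proof all notation refers to this submodel, in coordinates adapted at an arbitrary point of $Z$. The fixed space $\mathcal E$ is spanned by the $r$ scores and $|s|^2$. Since the scores lie in $\mathcal E$ at every point of $Z$, so do all higher derivatives of $\ell_x$, regarded as functions of $x$. Also, the elements of $\mathcal E$ with mean zero are exactly the combinations of scores. We draw three conclusions.

First, $\operatorname{tr}N$ belongs to $\mathcal E$, has mean zero and is orthogonal to the scores. Hence $\operatorname{tr}N=0$.

Second, if $\sum_xu_xs_x=0$, the functional $\phi\mapsto\sum_xu_x\phi(x)$ agrees on $\mathcal E$ with $\lambda'\mathbb E$ for some number $\lambda'$. So $J=\lambda'\mathrm{Id}$ and $K=2\lambda'T$. Together with the first conclusion, this shows that the submodel is balanced.

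Third, the entries of $\Lambda-r^{-1}|s|^2\mathrm{Id}$ belong to $\mathcal E$ and have mean zero. They are therefore combinations of scores, and are orthogonal to the entries of $N$. Hence $\mathbb E(\Lambda N-N\Lambda)=0$.

By Lemma 5.4 the submodel satisfies (9). By Proposition 2 it is a coin model. □

**Proposition 3.** A regular model which is balanced everywhere is a coin model.

*Proof.* Fix a nonempty open set $O$ and a generic pair $(g,\theta)$. After adding a multiple of $e_\theta$, we may assume that the pair is stable. Write $g=g_{u^0}$ on a finite set $F$ whose scores span $\mathbb R^d$. Choose a small open ball $U\subset\mathbb R^F$ near $u^0$ which avoids the hyperplanes $u(S)=0$, $\emptyset\ne S\subset F$. For $u\in U$, the pair $(g_u,\hat\theta(u))$ is generic and stable, and the scores still span.

Fix $u\in U$. In adapted coordinates,
$$
L_{xy}(u)=\sum_\lambda\lambda^{-1}s_x^\top\Pi_\lambda s_y .
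$$
The term indexed by $\lambda$ is the quantity $s_x^\top J^{-1}s_y$ for the restriction of $g_u$ to the submanifold given by Lemma 5.5. This quantity does not depend on coordinates. In coin coordinates the critical point is $\vartheta_a=u(A_a)/u(R_a)$, where $R_a=A_a\cup B_a$, and the term equals
$$
\sum_a\Big\{\frac{1_{A_a}(x)1_{A_a}(y)}{u(A_a)}+\frac{1_{B_a}(x)1_{B_a}(y)}{u(B_a)}-\frac{1_{R_a}(x)1_{R_a}(y)}{u(R_a)}\Big\}.
$$
Thus for each $u\in U$ there are integers $c_S$, $\emptyset\ne S\subset F$, with $\sum_S|c_S|\le3d$ and

$$
L_{xy}(u)=\sum_{S\ni x,y}c_S/u(S),\qquad x,y\in F. \tag{15}
$$

There are finitely many possible vectors $(c_S)$. For each of them, (15) holds on a closed subset of $U$, and these subsets cover $U$. One of them has an interior point $u$. Differentiating (15) at this point gives $L_{xxy}=L_{xyy}$ for $x,y\in F$. The vectors $v_x$ span $\mathbb R^d$, so (13) gives $\omega(\hat\theta(u))=0$.

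Hence $\omega$ vanishes somewhere in every nonempty open set $O$. By continuity it vanishes everywhere. Lemma 5.4 now gives (9), and Proposition 2 applies. □

*Proof of Theorem 3.2.* If the model is not a coin model, Proposition 3 provides a point $\theta$ at which it is not balanced. Proposition 1 then gives part 2 at this point.

For part 1, take $\mathbb B$, $G$ and $\mathcal W_0$ from Lemma 5.1. Consider the exchangeable sequence whose prior density is proportional to $e^{\kappa}1_{\mathbb B}$. It has full support. Suppose $n$ is large and $\mu_n\in\mathcal W_0$. Let $\eta$ have the posterior distribution and put $\xi=\eta-\hat\theta_n$. Below, $C$ denotes a constant which may change from line to line.

The bounds on $\nabla^2g_n$ show that the posterior density is at most $Cn^{d/2}e^{-cn|\xi|^2/2}$. By the divergence theorem, the posterior mean of $\nabla g_n(\eta)$ is exponentially small. Since $\nabla g_n(\eta)=\nabla^2g_n(\hat\theta_n)\xi+O(|\xi|^2)$, the posterior mean of $\xi$ is $O(1/n)$. Moreover,
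$$
\Big|\frac{f(y;\eta)}{f(y;\hat\theta_n)}-1-s_y(\hat\theta_n)\cdot\xi\Big|\le C\,G(y)^2|\xi|^2e^{G(y)|\xi|}.
$$
Integrate this over the posterior. When $G(y)\le\sqrt n$, the ratio of the predictive density to $f(y;\hat\theta_n)$ differs from one by at most $CG(y)^2/n$. Consequently
$$
H(q_n,P_{\hat\theta_n})^2\le\frac{C}{n^2}\,P_{\hat\theta_n}G^4+2\int_{G>\sqrt n}\sup_{\mathbb B}f\,d\nu=O(n^{-2}),
$$
uniformly on the event $\mu_n\in\mathcal W_0$. □
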